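\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\CC{\mathbb C}
\def\gs{\mathfrak s}\def\gr{\mathfrak r}\def\gc{\mathfrak c}
\def\gn{\mathfrak n}\def\ga{\mathfrak a}\def\gk{\mathfrak k}
\def\eps{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title{Limits of closed-form expressions for output statistics of leaky integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaky integrate-and-fire neuron driven by a Poisson stream of equal impulses is considered. For a threshold of two impulses, Vidybida and Shchur expressed the moment-generating function of the interspike interval, and all its moments, through the Lerch transcendent. It is proved that this is the last threshold with such a formula valid for all input intensities. The statistics are treated as functions of the ratio of the firing threshold to the impulse height, and the parameters of special functions are assumed independent of this ratio. For every threshold $n\ge3$, neither the moment-generating function at a nonzero argument nor any moment is a finite composition of algebraic and generalized hypergeometric functions, except possibly at countably many input intensities. Exceptions occur for $n=3,4$, and there are none for $n\ge6$. If arbitrary linear differential equations with rational coefficients are admitted, then the least order needed for the $k$-th moment is exactly $n+k-1$, provided $n\ge2$ and $n+k\ge4$.
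\end{abstract}

\section{Introduction}

A neuron answers the impulses it receives with impulses of its own. Under random stimulation, the intervals between the output impulses are random as well. The distribution of these interspike intervals (ISI) is what an experiment measures and what a model has to predict. For the leaky integrate-and-fire (LIF) neuron this is a first-passage problem, and much effort has gone into solving it in terms of known functions.

Two versions of the problem have such a solution for any firing threshold. The diffusion approximation leads to parabolic cylinder functions, see \cite{SG}. Poisson impulses with exponentially distributed heights lead to confluent hypergeometric functions \cite{TO,DL}. Neither version describes a neuron that needs at least $n$ equal impulses to fire. For such a neuron, said to have threshold $n$, the problem can be solved by repeated integration \cite{Tuckwell,Kravchuk}. For $n=2$ much more is known. The mean ISI was calculated in \cite{Vidybida}, and Vidybida and Shchur \cite{VS} expressed the moment-generating function $M(z)$ and all moments $\mu_k$ through the Lerch transcendent. Can the same be done for three or more impulses, perhaps with other special functions?

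This paper gives lower bounds for any such formula. Let $\lambda$ be the input intensity, $\tau$ the relaxation time, and $\theta$ the ratio of the firing threshold to the impulse height. We regard $M(z)$, for a real $z\ne0$ at which it is finite, and $\mu_k$ as functions of $\theta$. Put $p=\tau(\lambda-z)$ in the first case and $p=\tau\lambda$ in the second. A formula may nest algebraic and special functions to any finite depth. Its constants, and the parameters of its special functions, may depend on $\lambda,\tau,z$ in any way, but not on $\theta$. The following is proved.
\begin{itemize}
\item There is no formula in generalized hypergeometric functions if $n\ge3$ and $p$ is irrational, or if $n\ge6$ (Theorem \ref{hyp}). These functions include all those mentioned above.
\item If solutions of arbitrary linear differential systems with rational coefficients are admitted, the least sufficient order is exactly $n$ for $M(z)$ with $n\ge3$, and exactly $n+k-1$ for $\mu_k$ with $n\ge2$, $n+k\ge4$ (Theorem \ref{order}).
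\item For integer $p$ and $n\le4$, the Lerch transcendent of positive integer index does suffice for $M(z)$ and $\mu_1$. For $n\ge5$ it never does (Theorem \ref{lerch}).
\end{itemize}

We know of no earlier lower bound of this kind for the model, but the method has several sources. Reduction to equations of lower order was studied through differential Galois groups by Singer \cite{Singer}. Nested expressions are handled by an adaptation of the argument of Ax \cite{Ax}, using the connection form as in \cite{BCFN}; see \cite{PT} for nested abelian integrals. The obstruction to classical polylogarithms at weight four goes back to Wojtkowiak \cite{Woj}. Functions that are not polynomials in hypergeometric functions of algebraic arguments were found by Fres\'an, Lam and Qin \cite{FLQ}, following \cite{FJ,DR}. The obstruction in \cite{FLQ} is the trace field of an irreducible equation. The equations of the neuron are triangular, so a different one is needed. At threshold 3 it is the position of a logarithmic singularity.

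\section{Preliminary results}

\subsection{Model description}

In the absence of input, the membrane potential $V$ decays exponentially with relaxation time $\tau$. Input impulses form a Poisson process of intensity $\lambda$, and each of them adds $h$ to $V$. When $V>\mathbb V_0$, the neuron fires and $V$ is set to zero. For the ISI duration $t$, put $M(z)=\mathbb E[e^{zt}]$ and $\mu_k=\mathbb E[t^k]$. We use the notations
\[
\theta=\frac{\mathbb V_0}{h},\qquad r=\lambda\tau,\qquad p=r-\tau z,\qquad q=\frac rp .
\]
The neuron has threshold $n\ge2$ if $n-1<\theta<n$. Any $n$ impulses within a short enough time cause firing. Hence $M(z)$ is finite for $z\le0$ and, locally uniformly in $\theta$, for small $z>0$. If it is finite, then $p>0$.

For $n=2$, the result of \cite{VS} reads
\begin{equation}\label{two}
M(z)=q^2+\frac{q^2(q-1)(\theta-1)^p}{1-r\beta^p\,\Phi(\beta,1,p)},\qquad \beta=\frac{\theta-1}{\theta},
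\end{equation}
where $\Phi(u,s,a)=\sum_{j\ge0}u^j(j+a)^{-s}$ is the Lerch transcendent. The moment $\mu_k$ involves $\Phi(\beta,s,r)$ with $s\le k$. The index $s$ is always a positive integer below.

Throughout, $\lambda,\tau,n$ are fixed and $f$ is one of the following functions of $\theta\in\,]n-1;n[$:
\begin{itemize}
\item $f=M(z)$ for a fixed real $z\ne0$, on an interval where it is finite. In this case we put $k=1$.
\item $f=\mu_k$ with $k\ge1$. In this case we put $z=0$, so that $p=r$.
\end{itemize}

\subsection{Closed-form expressions}

A \emph{special function of order at most $m$} is a component of a solution of an integrable linear system
\begin{equation}\label{system}
dy=Ay,\qquad A=\sum_l A^{(l)}(u)\,du^{(l)},\qquad dA=A\wedge A,
\end{equation}
where the $A^{(l)}$ are $m\times m$ matrices of rational functions of any number of variables $u^{(l)}$. For one variable, these are the solutions of homogeneous linear equations of order at most $m$ with rational coefficients.

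A \emph{hypergeometric function} is a solution of
\begin{equation}\label{hypeq}
\prod_{j=1}^{m}\Big(u\frac{d}{du}-b_j\Big)y=u\prod_{j=1}^{m'}\Big(u\frac{d}{du}-a_j\Big)y,\qquad m\ge m'\ge0,\quad m\ge1,
\end{equation}
with arbitrary complex parameters. Up to elementary factors and changes of argument, this covers all generalized hypergeometric series, $\exp$, $\ln$, powers, Bessel and parabolic cylinder functions, $\Phi(u,s,a)$, and the polylogarithms $\Li_s(u)=u\Phi(u,s,1)$.

We call $f$ \emph{expressible} through a class of systems (\ref{system}) if, on some disc centered in its interval of definition, there is a chain of fields of meromorphic functions
\begin{equation}\label{chain}
\CC(\theta)=K_0\subset K_1\subset\dots\subset K_N\ni f
\end{equation}
with steps of two kinds. Either $K_i$ is a finite algebraic extension of $K_{i-1}$, or it is generated over $K_{i-1}$ by the entries of $Y_i(u_i)$. Here $Y_i$ is a fundamental matrix of a system from the class, and the argument $u_i$ has components in $K_{i-1}$ and avoids the poles of the system. Steps with a constant argument add nothing and are omitted. Every finite formula made of algebraic operations and functions of the class gives such a chain. Each $K_i$ is closed under differentiation.

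\subsection{Standard facts}

We need three facts on finite-dimensional complex Lie algebras, see \cite[Chs. I, VII]{Bourbaki}.
\begin{itemize}
\item[(A)] Let $\gr$ be the radical of $\gs$ and $\gk$ an ideal of $\gs$. Under a homomorphism into a solvable algebra, $\gk$ and $\gk\cap\gr$ have the same image. This follows from the Levi decomposition of $\gk$.
\item[(B)] A homomorphism onto a nilpotent algebra remains surjective on any Cartan subalgebra. A Cartan subalgebra is nilpotent.
\item[(C)] A representation of a nilpotent algebra is a direct sum of generalized weight spaces. On each of them, in a suitable basis, the algebra acts by scalar plus strictly triangular matrices.
\end{itemize}

Let $x$ be a local coordinate at a point of the Riemann sphere. The functions $x^c\ln^l x$, with $l\ge0$ an integer and $c$ running over representatives of $\CC/\mathbb Z$, are linearly independent over the meromorphic germs. Call a function \emph{log-free} at the point if it lies in the field generated by the meromorphic germs and all powers $x^c$. The linear independence gives the following.
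\begin{itemize}
\item[(D)] The function $\ln x$ is transcendental over the log-free functions. For irrational $p$, the function $x^p$ is transcendental over the field generated by the meromorphic germs and $\ln x$.
\end{itemize}

\section{A representation of the moment-generating function}

In this section the solution by quadratures is put into a form suited to lower bounds. Let $\varphi(x)$ be the moment-generating function of the time to firing from $V=xh$, and let $\varphi(x)=1$ for $x>\theta$. A neuron started from a higher potential fires no later, so $\varphi$ is bounded if $M(z)$ is finite. Conditioning on the first impulse gives
\[
\varphi(x)=r\int_0^\infty e^{-ps}\varphi(xe^{-s}+1)\,ds,\qquad 0\le x\le\theta .
\]
Put $\psi(x)=x^p\varphi(x)$ and $\kappa(x)=rx^{p-1}(x+1)^{-p}$. Then
\begin{equation}\label{psi}
\psi(x)=\int_0^x\kappa(y)\psi(y+1)\,dy\quad(0\le x\le\theta),\qquad M(z)=q\,\psi(1).
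\end{equation}

For $a=0,1,\dots$, introduce auxiliary functions $D_a$, continuous on $[a;\infty[$, by
\begin{gather*}
D_a(x)=0\quad(x<a),\qquad D_a(x)=1\quad(a\le x\le a+1),\\
D_a'(x)=-\kappa(x-1)D_a(x-1)\quad(x>a+1).
\end{gather*}
Let $a=0$ or $1$ and integrate $(D_a\psi)'$ from $a$ to $\theta$. After a shift of the variable the two terms cancel, except on $]\theta-1;\theta]$, where $\psi(x+1)=(x+1)^p$. Thus
\begin{equation}\label{green}
D_a(\theta)\psi(\theta)=\psi(a)+r\int_{\theta-1}^{\theta}x^{p-1}D_a(x)\,dx .
\end{equation}
For any smaller firing threshold $M(z)$ is still finite, and (\ref{green}) holds with the corresponding $\psi$. At a first zero of $D_a$ to the right of $a$, its left side would vanish and its right side would be positive. Therefore
\begin{equation}\label{pos}
D_a>0\ \text{ on }[a;\theta],\qquad a=0,1.
\end{equation}

Put $G_a(x)=p\int_a^x y^{p-1}D_a(y)\,dy$, with $G_a=0$ for $x<a$. Integration by parts gives $G_a(x)=x^pD_a(x)-a^p+qG_a(x-1)$ for $x\ge a$. The last term of (\ref{green}) is $q(G_a(\theta)-G_a(\theta-1))$. By iteration of this relation it equals
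\[
q\big(\theta^pD_a(\theta)+(q-1)S_a-a^pq^{n-1-a}\big),\qquad
S_a=\sum_{j=1}^{n-1}q^{j-1}(\theta-j)^pD_a(\theta-j).
\]
Now (\ref{green}) with $a=0$ gives $\psi(\theta)=q\theta^p+q(q-1)S_0/D_0(\theta)$. With $a=1$ it then gives $\psi(1)$. By (\ref{psi}),
\begin{equation}\label{M}
M(z)=q^n+q^2(q-1)\,Q,\qquad Q=\frac{D_1(\theta)}{D_0(\theta)}\,S_0-S_1 .
\end{equation}

Finally, put $\xi=\theta-n+1\in\,]0;1[$ and
\[
P_j=(\xi+j)^p,\qquad W_{ja}=P_j\,D_a(\xi+j),\qquad 0\le j,a\le n-1 .
\]
The matrix $W$ is lower triangular with diagonal $P_0,\dots,P_{n-1}$. It is a fundamental matrix of the system
\begin{equation}\label{W}
y_0'=\frac p\xi\,y_0,\qquad y_j'=\frac{p}{\xi+j}\,y_j-\frac{r}{\xi+j-1}\,y_{j-1},\qquad 1\le j\le n-1 .
\end{equation}
The quantity $Q$ is rational in the entries of $W$. The corner entry $W_{n-1,0}$ enters it only through $D_1(\theta)/D_0(\theta)=W_{n-1,1}/W_{n-1,0}$.

To include the moments, replace $p$ by $p+\eps$ at fixed $r$. A hat will denote the Taylor expansion modulo $\eps^k$. At $p=r$ the factor $q^2(q-1)$ has a simple zero in $\eps$, and at $p\ne r$ it is nonzero. So for both kinds of $f$,
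\begin{equation}\label{f}
f=\mathrm{const}+\sum_{l=0}^{k-1}c_l\,[\eps^l]\widehat Q,\qquad c_{k-1}\ne0,
\end{equation}
where $[\eps^l]$ is the coefficient of $\eps^l$ and the $c_l$ do not depend on $\theta$.

\section{Symmetries of a closed-form expression}

Suppose that a chain (\ref{chain}) is given. We construct a Lie algebra that acts both on the special functions of the chain and on $W$. The lower bounds will follow from comparing the two actions.

\subsection{Construction}

Adjoin to $K_N$ the functions $\ln(\xi+j)$, $0\le j\le n-1$, and the coefficients of the entries of $\widehat W$. Call the resulting field $K$. These are further steps of the second kind, since (\ref{W}) modulo $\eps^k$ is a system of size $nk$. The index $i$ will refer only to the steps of the second kind in the original chain. Put $\partial=d/d\xi$.

Consider any system (\ref{system}) such that $u$ and its fundamental matrix $Y=Y(u)$ have entries in $K$. For a $\CC$-linear derivation $\delta$ of $K$, define
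\[
\rho(\delta)=Y^{-1}\big(\delta Y-A(\delta)Y\big),\qquad A(\delta)=\sum_lA^{(l)}(u)\,\delta u^{(l)} .
\]
The map $\rho$ is $K$-linear, and $\rho(\partial)=0$. Integrability means that
$\delta A(\eta)-\eta A(\delta)-A([\delta,\eta])=[A(\delta),A(\eta)]$.
Calculating $[\delta,\eta]Y$ from $\delta Y=A(\delta)Y+Y\rho(\delta)$, we obtain
\begin{equation}\label{MC}
\rho([\delta,\eta])=\delta\rho(\eta)-\eta\rho(\delta)+[\rho(\delta),\rho(\eta)].
\end{equation}
In particular, $\rho([\partial,\delta])=\partial\rho(\delta)$.

Let $\mathcal D$ be the space of derivations of $K$ that vanish on $\CC(\xi)$. Call $\delta\in\mathcal D$ a \emph{symmetry} if $[\partial,\delta]=0$. The symmetries form a complex Lie algebra $\gs$. By (\ref{MC}), each $\rho$ is a representation of $\gs$ by constant matrices. Write $\rho_i$ for the map that belongs to $Y_i(u_i)$.

If $\delta$ vanishes on $K_{i-1}$ and $\rho_i(\delta)=0$, then $\delta$ vanishes on $K_i$. Vanishing also passes to algebraic extensions. Hence a derivation in $\mathcal D$ with all $\rho_i(\delta)=0$ annihilates $f$. For the same reason, the list $\bar\rho$ of the maps $\rho$ of all steps, including the added ones, is injective on $\mathcal D$. In particular, $\gs$ is finite-dimensional.

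The image $\bar\rho(\mathcal D)$ is a $K$-space of vectors that is closed under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and has zeros in all pivot positions, so it is zero. By injectivity, the preimages of the basis vectors commute with $\partial$. Thus $\gs$ spans $\mathcal D$ over $K$.

Call a subfield $F\subset K$ \emph{basic} if it is generated over $\CC(\xi)$ by some algebraic functions $u$ of $\xi$ and the entries of fundamental matrices $Y(u)$ at these arguments. For such matrices, $\rho(\delta)=Y^{-1}\delta Y$ on $\mathcal D$. So the derivations vanishing on $F$ form the common kernel of these maps $\rho$. In a basis of symmetries, this kernel is given by linear equations with constant coefficients. It is therefore spanned by symmetries. Also, an element transcendental over $F$ is not annihilated by all derivations vanishing on $F$. We have proved the following.

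\begin{lemma}\label{sym}
The algebra $\gs$ is finite-dimensional, and together with $\partial$ it spans all $\CC$-linear derivations of $K$ over $K$. The ideal $\ga=\bigcap_i\ker\rho_i\subset\gs$ annihilates $f$. For a basic field $F$, the symmetries vanishing on $F$ form an ideal $\gs_F$, and every element of $K$ annihilated by $\gs_F$ is algebraic over $F$.
\end{lemma}

\subsection{Action on the functions of the neuron}

For $\delta\in\gs$, put $\sigma(\delta)=W^{-1}\delta W$ and $\widehat\sigma(\delta)=\widehat W^{-1}\delta\widehat W$. Both are representations by constant lower triangular matrices, and $\widehat\sigma\equiv\sigma$ modulo $\eps$. Their diagonal entries are given by
\begin{equation}\label{diag}
\widehat\sigma(\delta)_{jj}=\delta P_j/P_j+\eps\,\delta\ln(\xi+j).
\end{equation}
Let $\gn$ be the algebra of strictly lower triangular $n\times n$ matrices, $E_{ja}$ the matrix units, and $E=E_{n-1,0}$. Put
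\[
L=\ln\frac{\xi+n-1}{\xi},\qquad J_j=D_{j-1}(\xi+j)=1-\int_0^\xi\kappa(x+j-1)\,dx,\quad 1\le j\le n-1 .
\]
Since $\partial L$ is rational, $\delta\mapsto\delta L$ is a homomorphism $\gs\to\CC$. Let $F_0=\CC(\xi,P_0,\dots,P_{n-1})$, which is a basic field. From $\delta W=W\sigma(\delta)$ we get
\begin{equation}\label{sub}
\sigma(\delta)\in\gn,\qquad\sigma(\delta)_{j,j-1}=\delta J_j\qquad\text{for }\delta\in\gs_{F_0}.
\end{equation}
After continuation to $\xi=\infty$ along any path, $P_{j-1}/P_j$ tends to some $\gamma_j\ne0$, and
\begin{equation}\label{inf}
J_j=-r\gamma_j\ln\xi+(\text{a function holomorphic at }\infty).
\end{equation}

We claim that $\delta\mapsto(\delta L,\delta J_1,\dots,\delta J_{n-1})$ maps $\gs_{F_0}$ onto $\CC^n$. Otherwise, by Lemma \ref{sym}, a nontrivial combination $d_0L+\sum_jd_jJ_j$ with constant coefficients is algebraic over $F_0$. All elements of $F_0$ are log-free at every point. By (D), the logarithmic terms of the combination must cancel on every branch.

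As $\xi\to+0$, we have $J_1=1+\xi^p\cdot(\text{holomorphic})$, and the other $J_j$ are holomorphic. Hence $d_0=0$. If $p$ is an integer, then $\partial J_j$ is rational, its only finite pole is $\xi=-j$, and the residue there is $-r$. Hence $d_j=0$. If $p$ is not an integer, use (\ref{inf}). Along the positive axis all $\gamma_l=1$, so $\sum_ld_l=0$. After a loop around the points $0,-1,\dots,1-j$, the number $\gamma_j$ becomes $e^{2\pi\mathrm ip}\ne1$ and the others do not change. Hence again $d_j=0$, and the claim is proved.

By (\ref{sub}), the image of $\gs_{F_0}$ under $\delta\mapsto(\sigma(\delta),\delta L)$ is a subalgebra of the nilpotent algebra $\gn\oplus\CC$. By the claim it maps onto the quotient by the commutator ideal. So it is the whole of $\gn\oplus\CC$.

Now let $\delta,\eta$ be any symmetries with $\sigma(\delta)=E$, $\sigma(\eta)=0$ and $\eta L=1$. Put $\zeta=(\ad\eta)^{k-1}\delta$. Then
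\[
\widehat\sigma(\zeta)=\eps^{k-1}E .
\]
This is trivial for $k=1$. For $k\ge2$, we have $\widehat\sigma(\eta)\equiv\eps Z$ modulo $\eps^2$ with $Z$ lower triangular, and $[Z,E]=(Z_{n-1,n-1}-Z_{00})E=E$ by (\ref{diag}).

It follows that $\zeta$ annihilates all entries of $\widehat W$ except the corner one, and $\zeta\widehat W_{n-1,0}=\eps^{k-1}P_{n-1}$. By (\ref{M}), (\ref{f}) and (\ref{pos}),
\[
\zeta f=-c_{k-1}\,\frac{D_1(\theta)S_0}{D_0(\theta)^2}\ne0 .
\]
So $\zeta\notin\ga$. Since $\ga$ is an ideal and a suitable $\eta$ exists, this gives the next statement.

\begin{lemma}\label{test}
The image of $\gs$ under $\delta\mapsto(\sigma(\delta),\delta L)$ contains $\gn\oplus\CC$. If $\sigma(\delta)=E$, $\sigma(\eta)=0$ and $\eta L=1$, then $(\ad\eta)^{k-1}\delta\notin\ga$. In particular, no $\delta\in\ga$ has $\sigma(\delta)=E$.
\end{lemma}

\section{Hypergeometric functions}

In this section all systems of the chain (\ref{chain}) come from equations (\ref{hypeq}). Let $\gr$ be the radical of $\gs$.

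\subsection{Block form of a hypergeometric system}\label{block}

The following properties of (\ref{hypeq}) are classical, see \cite[Ch. 3]{Katz} and \cite{BH}. If $m=m'$, its singular points are $0,1,\infty$, all regular. The monodromy $T$ around $1$ satisfies $\operatorname{rank}(T-1)\le1$; this passes from generic parameters to all by continuity. If $m>m'$, the only singular points are $0$, which is regular, and $\infty$, where the irregularity equals 1.

Take a composition series of the system over $\CC(u)$. We select two consecutive members $\mathcal V_1\subset\mathcal V_2$ of the corresponding series in the solution space $\mathcal V$.

If $m>m'$, exactly one factor is irregular, because the irregularity is a nonnegative integer and is additive. Let $\mathcal V_2/\mathcal V_1$ be this factor. If $m=m'$ and $T\ne1$, let $\mathcal V_2$ be the first member on which $T\ne1$. Then $(T-1)\mathcal V=(T-1)\mathcal V_2\subset\mathcal V_2$, so $T$ is trivial on $\mathcal V_1$ and on $\mathcal V/\mathcal V_2$. If $m=m'$ and $T=1$, select any factor.

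In all cases, $\mathcal V_1$ and $\mathcal V/\mathcal V_2$ have only regular singularities and no monodromy around the points other than $0,\infty$. Such a system has a fundamental matrix $R(u)u^C$ with $R$ rational and $C$ a constant Jordan matrix. So a rational change of unknowns, which does not affect $\rho_i$, and a change of the basis of solutions make the system block triangular. Its middle block is irreducible. Its two outer blocks, possibly empty, are Euler systems $y'=Cy/u$.

Put $u=u_i$. On an outer block, whose matrix $C$ has eigenvalues $c$ and nilpotent part $C_{\rm nil}$, a direct calculation gives
\begin{equation}\label{euler}
\rho(\delta)=\operatorname{diag}\big(\chi_c(\delta)\big)+\ell(\delta)C_{\rm nil},\qquad
\chi_c(\delta)=\frac{\delta(u^c)}{u^c}-c\,\frac{\delta u}{u},
\end{equation}
where $\ell(\delta)=\delta\ln u-\delta u/u$. The functional $\ell$ is the same for both outer blocks. If $\ln u\notin K$, then $C_{\rm nil}=0$ in both, and we put $\ell=0$. The matrices (\ref{euler}) commute with each other.

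Let $Z$ be a fundamental matrix of the middle block, $\rho_Z$ its map $\rho$, and $G$ its differential Galois group over $\CC(u)$. Consider the derivations of $\CC(u,Z)$ that vanish on $\CC(u)$ and commute with $d/du$. Their matrices $Z^{-1}\delta Z$ form $\operatorname{Lie}G$, and together with $d/du$ they span all derivations of this field \cite[Sec. 1.4]{vdPS}. Derivations extend to $K$, so the values of $\rho_Z$ on all derivations of $K$ form $K\otimes\operatorname{Lie}G$. By Lemma \ref{sym} they also form $K\otimes\rho_Z(\gs)$. Hence $\rho_Z(\gs)=\operatorname{Lie}G$.

The group $G$ acts irreducibly, so it is reductive. The solvable ideal $\rho_Z(\gr)$ is therefore central and consists of diagonalizable matrices. This proves the following.

\begin{lemma}\label{blocks}
The representation $\rho_i$ is block triangular with three diagonal blocks, and the outer ones have the form (\ref{euler}). If $x\in[\gr,\gr]$, all diagonal blocks of $\rho_i(x)$ vanish. If $x\in\gr$ and $\ell(x)=0$, all of them are diagonalizable.
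\end{lemma}

\subsection{Thresholds $n\ge3$ with irrational $p$}

Let $n\ge3$ and let $p$ be irrational. The idea is that some hypergeometric function of the chain must be responsible both for the double integral in $D_0(\xi+2)$ and for the logarithm in (\ref{inf}). The first requirement fixes its argument, and this argument excludes the second.

Let $I$ be the set of those $i$ for which $u_i$ is algebraic over $\CC(\xi)$ and every branch of $Y_i(u_i)$ is log-free at $\xi=\infty$. Let $F$ be generated over $F_0$ by these $u_i$ and $Y_i(u_i)$. This field is basic. Put $\gk=\gs_F$, so that
\begin{equation}\label{I}
\rho_i(\gk)=0\qquad\text{for }i\in I .
\end{equation}
By (\ref{inf}) and (D), each $J_j$ is transcendental over $F$. By Lemma \ref{sym}, (\ref{sub}) and (A), each functional $x\mapsto\sigma(x)_{j,j-1}$ is nonzero on $\gk\cap\gr$.

Let $\gc$ be a Cartan subalgebra of $\gr$. Since $\gs=\gc+[\gs,\gs]$, a homomorphism $\gs\to\CC$ is determined by its values on $\gc$. Consider the homomorphisms
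\[
\alpha_j(\delta)=\sigma(\delta)_{jj}-\sigma(\delta)_{j-1,j-1}=\frac{\delta g_j}{g_j},\qquad g_j=\frac{P_j}{P_{j-1}} .
\]
The functions $g_j$, and $g_j/g_l$ for $l\ne j$, are irrational powers of nonconstant rational functions. They are transcendental over $\CC(\xi)$. By Lemma \ref{sym}, the $\alpha_j$ are nonzero and distinct.

For $H\in\gc$ and $x\in\gk\cap\gr$ we have $\sigma([H,x])_{j,j-1}=\alpha_j(H)\,\sigma(x)_{j,j-1}$. So the $j$-th functional vanishes on all generalized weight spaces of $\gc$ in $\gk\cap\gr$, except that of weight $\alpha_j$. Consequently, there are $x_j\in\gk\cap\gr$ of weight $\alpha_j$ such that $\sigma(x_j)$ agrees with $E_{j,j-1}$ on the diagonal and the first subdiagonal. Then
\[
\sigma\big([x_{n-1},[\dots,[x_2,x_1]\dots]]\big)=E .
\]
By Lemma \ref{test}, there is an index $i$ with
\begin{equation}\label{nz}
\rho_i([x_2,x_1])\ne0 .
\end{equation}
By (\ref{I}), $i\notin I$. We fix this index and write $u=u_i$.

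Let us find $u$. The elements $x_1,x_2$ have nonzero weights, so they lie in $[\gr,\gr]$. By Lemma \ref{blocks}, the matrix (\ref{nz}) lies in the corner block that joins the two outer blocks. It has weight $\alpha_1+\alpha_2$. By (\ref{euler}), all weights of $\gc$ on that block have the form $\chi_c-\chi_{c'}=\chi_{c-c'}$. Thus $\alpha_1+\alpha_2=\chi_b$ on $\gc$, and hence on $\gs$, for some $b\in\CC$ with $v=u^b\in K$. Put
\[
w=\frac{\xi+2}{\xi},\qquad g=g_1g_2=w^p .
\]
The algebraic differential form
\[
\frac{dg}{g}-p\,\frac{dw}{w}-\frac{dv}{v}+b\,\frac{du}{u}
\]
of the field $K$ vanishes on $\gs$ and on $\partial$. By Lemma \ref{sym} it is zero.

Take a smooth projective variety with function field $K$, and let $\nu$ be the order of vanishing along any prime divisor. The residue of the form along this divisor is zero, so $p\,\nu(w)-b\,\nu(u)\in\mathbb Z$. Fix a divisor with $\nu_0(w)\ne0$ and eliminate $b$:
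\[
p\,\big(\nu(w)\nu_0(u)-\nu_0(w)\nu(u)\big)\in\mathbb Z .
\]
Since $p$ is irrational, the bracket vanishes for all $\nu$. A function without zeros and poles is a nonzero constant, so
\[
u^{\nu_0(w)}=\mathrm{const}\cdot w^{\nu_0(u)} .
\]
Hence $u$ is algebraic over $\CC(\xi)$. Moreover, all its branches are holomorphic and nonzero at $\xi=\infty$ and at $\xi=-1$, where $w=1$ and $w=-1$, respectively.

If $m>m'$, then $Y_i(u)$ is holomorphic at $\xi=\infty$. If $m=m'$ and $T$ is diagonalizable, it is log-free there. Both cases contradict $i\notin I$. So $m=m'$ and $T$ is not diagonalizable. As $\operatorname{rank}(T-1)\le1$, the matrix $T$ is unipotent.

Near $\xi=-1$, the entries of $Y_i(u)$ are then polynomials in $\ln(\xi+1)$ with meromorphic coefficients. By (D), the function $g_1=(\xi+1)^p\xi^{-p}$ is transcendental over the basic field $\CC(\xi,u,Y_i(u))$. By Lemma \ref{sym} and (A), $\alpha_1$ is nonzero on the ideal $\gr\cap\ker\rho_i$. It vanishes on the nonzero weight spaces of this ideal, and the zero weight space lies in $\gc$. So there is $H\in\gc$ with $\rho_i(H)=0$ and $\alpha_1(H)\ne0$.

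The operator $\ad H$ is invertible on the generalized weight space of weight $\alpha_1$. Therefore $x_1\in[H,\gr]\subset\ker\rho_i$. This contradicts (\ref{nz}), and the chain (\ref{chain}) cannot exist.

\subsection{Thresholds $n\ge6$ with arbitrary $p$}

Let $n\ge6$. By Lemma \ref{test} and (A), $\sigma(\gr)\supset\gn$. Apply (B) to the preimage of $\gn$ in $\gr$. This gives a nilpotent subalgebra $\gc\subset\gr$ and elements $x_j\in\gc$ with $\sigma(x_j)=E_{j,j-1}$. Put
\[
X=\sum_\pi\operatorname{sgn}(\pi)\,[x_{\pi(5)},[x_{\pi(4)},[x_{\pi(3)},[x_{\pi(2)},x_1]]]],
\]
where $\pi$ runs over the permutations of $2,3,4,5$. Only the identity contributes to $\sigma(X)$, so $\sigma(X)=E_{50}$.

Fix $i$. The element $X$ is multilinear and alternating in $x_2,\dots,x_5$. After a linear change of these four elements with determinant 1, we may assume that $\ell$ vanishes on three of them.

Consider a generalized weight space of $\rho_i(\gc)$, with the three-step flag induced by the blocks. Subtract from each $\rho_i(x)$, $x\in\gc$, its eigenvalue on this space. This does not change commutators, and it gives nilpotent operators that preserve the flag. If $\ell(x)=0$, then by Lemma \ref{blocks} the operator is also diagonalizable on the three quotients of the flag, so it is zero on them. Every product in the expansion of $X$ contains three such factors and therefore vanishes.

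Hence $X\in\ga$. Applying $\ad x_6,\dots,\ad x_{n-1}$, we get an element of $\ga$ with $\sigma=E$, contrary to Lemma \ref{test}. Together with the previous subsection, this proves the first result.

\begin{theorem}\label{hyp}
Let $n\ge3$ and $p$ be irrational, or let $n\ge6$ and $p>0$ be arbitrary. Then $f$ is not expressible through hypergeometric functions on any interval of $\theta$.
\end{theorem}

\section{Order of the special functions}

Now arbitrary systems (\ref{system}) are admitted. We first construct an expression for $f$. Fix a column $a$ of $W$ and put $y_{jl}=[\eps^l]\widehat W_{ja}$. By (\ref{W}),
\[
y_{jl}'=\frac{p\,y_{jl}}{\xi+j}+\frac{y_{j,l-1}}{\xi+j}-\frac{r\,y_{j-1,l}}{\xi+j-1},
\]
where terms with a negative index are omitted. If $g$ has order at most $m$ and $R_1,R_2$ are rational, then any solution of $y'=R_1y+R_2g$ has order at most $m+1$. By linearity and induction on $j+l$, the function $y_{jl}$ is a finite sum of special functions of $\xi$ of order at most $j+l+1\le n+k-1$. By (\ref{f}), $f$ is rational in these functions.

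Conversely, let $n+k\ge4$, and suppose that all systems of a chain (\ref{chain}) have size at most $n+k-2$. By Lemma \ref{test} and (B), some nilpotent subalgebra $\gc\subset\gs$ maps onto $\gn\oplus\CC$. Choose $x_j,\eta\in\gc$ with $\sigma(x_j)=E_{j,j-1}$, $\sigma(\eta)=0$ and $\eta L=1$. The element
\[
\zeta=(\ad\eta)^{k-1}(\ad x_{n-1})\cdots(\ad x_2)\,x_1
\]
is a commutator of $n+k-2\ge2$ elements of $\gc$.

By (C), $\rho_i(\zeta)$ is a commutator of $n+k-2$ strictly triangular matrices, since the scalar parts drop out. Their size is at most $n+k-2$, so $\rho_i(\zeta)=0$. Thus $\zeta\in\ga$, which contradicts Lemma \ref{test}. The two bounds coincide.

\begin{theorem}\label{order}
Let $n\ge2$, $n+k\ge4$, and let $p>0$ be arbitrary. Then $f$ is expressible through special functions of one variable of order at most $n+k-1$. It is not expressible on any interval through special functions of smaller order, in any number of variables.
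\end{theorem}

In particular, no finite list of special functions serves all thresholds, even for the mean ISI at one input intensity. Also, $\Phi(u,s,a)$ has order at most $s+1$. So for $k\ge2$, the formula for $\mu_k$ in \cite{VS} uses functions of the least possible order.

\section{Verification and exceptional cases}

Let us check (\ref{M}) at $n=2$. Here $D_1(\theta)=1$, $S_1=0$ and $S_0=(\theta-1)^p$. The substitution $y=x/(x+1)$ gives
\[
D_0(\theta)=1-r\int_0^\beta\frac{y^{p-1}\,dy}{1-y}=1-r\beta^p\,\Phi(\beta,1,p),
\]
and (\ref{two}) is recovered.

The restriction on $p$ in Theorem \ref{hyp} cannot be dropped for small $n$. For integer $p$, the function $\kappa$ is rational. By partial fractions and integration by parts, the entries of $W$ are then combinations, with rational coefficients, of iterated integrals of the forms $d\xi/(\xi+j)$ of length at most $n-1$. By Kummer's reduction, such integrals of length at most 3 are polynomials in $\ln$, $\Li_2$ and $\Li_3$ of rational arguments \cite[Ch. 8]{Lewin}. This gives a formula for $f$ when $k=1$ and $n\le4$.

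For example, at $r=p=1$ the function $D_0$ is the Dickman function, whose polylogarithmic form is given in \cite{Broadhurst}. For $\lambda\tau=1$ and $2<\theta<3$, formula (\ref{M}) yields
\[
\lambda\mu_1=4-\theta+\frac{\big(1-\ln\frac\theta2\big)\big(2\theta-3-(\theta-1)\ln(\theta-1)\big)}{1-\ln\theta+\frac12\ln^2\theta+\Li_2(1/\theta)-\frac{\pi^2}{12}} .
\]
As $\theta\to2$, this tends to $2+1/(1-\ln2)$, which is also the limit obtained from (\ref{two}).

Formulas of this type stop at $n=4$. Suppose that a chain (\ref{chain}) uses only the systems satisfied by $e^u$, by $(1,\ln u)$, and by the vectors
\[
u^a\big(1,\Phi(u,1,a),\dots,\Phi(u,s,a)\big).
\]
For the first two, $\rho_i(\gs)$ is commutative. The last system is block triangular with two Euler blocks, of sizes $1$ and $s$, because
\[
u\frac{d}{du}\big(u^a\Phi(u,l,a)\big)=u^a\Phi(u,l-1,a),\qquad\Phi(u,0,a)=\frac1{1-u}.
\]
By (\ref{euler}), commutators in $\rho_i(\gs)$ have zero diagonal blocks, so they commute with each other.

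If $n\ge5$, choose symmetries with $\sigma(x_j)=E_{j,j-1}$. Then $X=[[x_4,x_3],[x_2,x_1]]$ lies in $\ga$, and $\sigma(X)=E_{40}$. Applying $\ad x_5,\dots,\ad x_{n-1}$, we again contradict Lemma \ref{test}. This gives the last result.

\begin{theorem}\label{lerch}
If $p$ is a positive integer, $n\le4$ and $k=1$, then $f$ is expressible through elementary functions and Lerch transcendents of positive integer index. If $n\ge5$, then $f$ is not so expressible, for any $p>0$ and any $k$.
\end{theorem}

\section{Conclusions}

The ISI statistics of the LIF neuron with equal Poisson impulses have been considered as functions of $\mathbb V_0/h$. A hypergeometric formula valid for all input intensities exists at threshold two \cite{VS} and at no higher threshold. Outside this class, the required order of special functions grows by exactly one with each further impulse and each further moment, as stated in Theorem \ref{order}.

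The results concern formulas in which the parameters of special functions do not depend on $\mathbb V_0/h$. They say nothing about a single numerical value of this ratio. For rational $p$ and $3\le n\le5$, expressibility through hypergeometric functions is left open, apart from the positive cases of Theorem \ref{lerch}.

\end{document}
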